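# The Round Complexity of Greedy Algorithms in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A greedy algorithm makes one choice at a time, and a cluster helps only if many of these choices can share a round. Kumar, Moseley, Vassilvitskii, and Vattani showed how to emulate the $\epsilon$-greedy algorithm, for any submodular function and any hereditary constraint, in $O(L/\delta)$ MapReduce rounds with memory $O(kn^\delta\log n)$ per machine. Here $n$ is the input size, $k$ bounds the solution size, and $L=O(\frac1\epsilon\log\Delta)$ is the number of scales of marginal values.

We improve this theorem to an optimal one. For every $\mu\ge\max\{k,\ln n\}$ we emulate $\epsilon$-greedy in
$$O\!\left(\frac{L\log n}{\log(\mu L\log n/k)}\right)$$
rounds, with memory $O(\mu)$ per machine, linear total memory, and no free broadcast. We prove a matching lower bound in the oracle model, already for monotone functions under a cardinality constraint. Thus the dependence on $\Delta$, which is avoidable if one only wants the worst-case approximation ratio of greedy, is inherent in running greedy. We also show that deterministic algorithms need $\Omega(k)$ rounds when $k$ is at most a small power of $n$.

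## 1. INTRODUCTION

The greedy algorithm for submodular maximization is often run for more than its worst-case ratio. It produces an ordering whose prefixes serve all budgets at once, and it solves covering problems. It also applies under constraints for which it has no useful worst-case ratio at all. A parallel algorithm that outputs a true greedy run keeps all of these uses.

**Emulating greedy.** Kumar et al. [12] gave such an algorithm for $\epsilon$-greedy, which may take any element whose gain is within a factor $1+\epsilon$ of the best. Suppose that feasible sets have at most $k$ elements and that positive gains lie in $[1,\Delta]$. Their main result [12, Theorem 10] emulates $\epsilon$-greedy with high probability in $O(\frac1{\epsilon\delta}\log\Delta)$ rounds, on $O(\frac n\mu\log n)$ machines with memory $\mu=O(kn^\delta\log n)$.

Their SAMPLE&PRUNE step sends the current solution to all machines in one round. If outgoing messages are charged to the sender, this step takes $\Theta(\log_\mu n)$ rounds, and for $k\le n^\delta$ the factor $1/\delta$ becomes $1/\delta^2$. The same squared factor appears in related sampling algorithms [2, 9].

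**Approximating the optimum.** Most later work asks only for the approximation ratio of greedy. Barbosa et al. [5] come within $\epsilon$ of that ratio in $O(1/\epsilon)$ rounds, with memory about $\sqrt{nk}/\epsilon$. For a cardinality constraint, Assadi and Khanna [3] and Liu and Vondrák [14] also avoid any dependence on $\Delta$.

On the negative side, Assadi and Khanna prove an $\Omega(1/\delta)$-round bound for coordinator-based coverage algorithms. Hajiaghayi et al. [8] prove that a $(1-1/e-\epsilon)$-approximation needs $\Omega(1/\epsilon)$ streaming passes. To our knowledge, the general emulation theorem has been neither improved nor matched by a lower bound. This leaves the question: *how many rounds does it take to run greedy?*

### 1.1 Main contributions

Throughout the paper, let
$$L=\min\{k,\ 1+\lfloor\log_{1+\epsilon}\Delta\rfloor\},\qquad y=\frac{\mu L\ln n}{k},\qquad R=\frac{L\ln n}{\ln y}.\tag{1}$$
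We show that the answer is $\Theta(R)$. The upper bound holds for all hereditary constraints and all $\max\{k,\ln n\}\le\mu\le n$. For any constant $c>0$, the lower bound holds whenever $k\le\mu\le n^{1-c}$ and either $\mu\ge n^c$ or $k\ge L\ln^2n$. In particular, it covers the polynomial memory regime of Karloff et al. [10]. Table 1 lists the results.

| Task | Memory per machine | Rounds | Reference |
|---|---|---|---|
| $\epsilon$-greedy, hereditary | $kn^\delta\log n$ | $O(L/\delta)$, free broadcast | [12] |
| $\epsilon$-greedy, hereditary | $k+\log n+\frac{kn^\delta}{L\log n}$ | $O(L/\delta)$ | Theorem 5 |
| $\epsilon$-greedy, hereditary | $k+\log n$ | $O\big(\frac{L\log n}{\log(L\log n)}\big)$ | Theorem 5 |
| $\epsilon$-greedy, hereditary or cardinality | $\mu$ | $\Theta(R)$ | Theorems 5, 6 |
| Value within a factor $n^\delta/8$ of greedy | $kn^\delta$ | $\Omega(L/\delta)$ | Theorem 11 |
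| Deterministic $\epsilon$-greedy, $\Delta=1$ | $n^{1-c}$ | $\Omega(k)$ | Theorem 12 |

*Table 1: Summary of the results. The theorems give the parameter ranges.*

The algorithm uses two ideas. First, a sampling step either adds many elements or discards almost all candidates, and the steps that add many elements can be charged to a single budget of $k$ over the whole run. Second, broadcasts can be pipelined, so that the next solution is computed while the previous one is still spreading.

The lower bound chains $\Omega(L)$ hidden partition matroids inside one submodular function. Each matroid is invisible until half of a basis of the previous one has been found, and each link increases the spread by only a factor $e^{O(\epsilon)}$.

**Improvements on previous work.** For the round bound of [12], we need a factor $L\log^2n$ less memory, down to the $O(k)$ words that hold the answer. We remove the extra broadcast factor, which can be $1/\delta$, and we reduce the total memory from $O(n\log n)$ to $O(n)$. For constant $\delta$ the number of rounds is unchanged, and our lower bound shows that it must be. We do not improve the algorithms of [3, 5, 14] for the easier task of matching a worst-case ratio.

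Several ingredients are borrowed. Threshold phases and SAMPLE&PRUNE come from [12], and the sampling argument goes back to Clarkson [6]. Lemma 2 refines a martingale argument of [14]. Growing random prefixes are used for maximal independent sets in [7]. Hidden layers of decreasing size come from Karp et al. [11] and Balkanski and Singer [4]. Obtaining submodularity through the map $1-e^{-g}$ follows Li et al. [13].

**Organization.** Section 2 fixes the model. Section 3 develops the pipelined primitive, and Section 4 applies it to greedy algorithms. Section 5 proves the lower bounds for randomized algorithms. Sections 6 and 7 treat deterministic and streaming algorithms.

## 2. PRELIMINARIES

Let $U$ be a set of $n$ elements. We write $S+u$ for $S\cup\{u\}$ and $f'_S(u)=f(S+u)-f(S)$ for the *gain* of $u$. A function $f:2^U\to\mathbb R^+$ is *submodular* if $f'_S(u)\ge f'_{S'}(u)$ whenever $S\subseteq S'$ and $u\notin S'$. It is *monotone* if no gain is negative, and it has *spread* $\Delta$ if all positive gains lie in $[1,\Delta]$. A family $\mathcal I$ of feasible sets is *hereditary* if it is closed under taking subsets. All feasible sets have size at most $k$.

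We assume that $n$ is sufficiently large. *With high probability* (w.h.p.) means with probability $1-O(1/n)$. For a sum $Z$ of independent indicators with mean $m$, we use the standard bounds
$$\Pr[Z\le m/2]\le e^{-m/8},\qquad \Pr[Z\ge t]\le(em/t)^t.\tag{2}$$

### 2.1 Greedy algorithms

**DEFINITION 1** ([12]). *An $\epsilon$-greedy run starts from $S=\emptyset$. While some $u\notin S$ with $S+u\in\mathcal I$ has positive gain, it adds such an element whose gain is at least $\frac1{1+\epsilon}$ times the largest gain among them. The final set of any such run is an $\epsilon$-greedy solution.*

Our algorithm outputs the whole run. Our lower bounds hold even if only the final set is required.

### 2.2 MapReduce

A machine can evaluate $f$, and test membership in $\mathcal I$, on sets of elements that it holds. An element occupies one word.

For the upper bound we use the strict model of [1]. The input is spread arbitrarily over $O(n/\mu)$ machines. In each round, every machine stores, sends, and receives $O(\mu)$ words.

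In this model one machine can copy $\mu$ words to $t\le\mu$ machines in two rounds. It sends a different piece of $\lceil\mu/t\rceil$ words to each target, and each target forwards its piece to the others. So the number of copies of a solution can grow by a factor $\mu$ every two rounds.

For the lower bounds we give the algorithm more power. Fix a constant $a\ge1$. In each round the algorithm chooses up to $n^a$ arbitrary sets of at most $\mu$ elements, based on its coins and all earlier answers. It learns $f$ and $\mathcal I$ on all subsets of each chosen set. After one or more rounds it outputs a set, which we may assume has at most $k$ elements. Computation and communication are free. We call this a *$\mu$-algorithm*. The algorithm of [12] is of this form, as is ours.

## 3. PIPELINED SAMPLE&PRUNE

In this section we describe the primitive that carries out one phase of greedy. Suppose that each $S\subseteq U$ has a set $\mathrm{Live}(S)\subseteq U\setminus S$ of *live* elements, with the following properties:

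- $\mathrm{Live}(S')\subseteq\mathrm{Live}(S)$ whenever $S\subseteq S'$;
- $\mathrm{Live}(S)=\emptyset$ whenever $|S|\ge k$;
- a machine holding $S$ and $u$ can test whether $u$ is live.

To *saturate* $S$ is to add live elements one at a time until none is left.

Let $\max\{k,\ln n\}\le\mu\le n$ and $d=\lceil\ln n/\ln\mu\rceil$. Both procedures below update a global solution $S$.

> **DRAIN**$(B)$
> 1. $B\leftarrow B\cap\mathrm{Live}(S)$. If $B=\emptyset$, return.
> 2. Draw $u_1,\dots,u_\mu$ independently and uniformly from $B$.
> 3. For $i=1,\dots,\mu$: if $u_i\in\mathrm{Live}(S)$, then $S\leftarrow S+u_i$.
> 4. Go to line 1.

> **SATURATE**
> 1. Partition $U$ into $X_1,\dots,X_d$, placing the elements independently so that $\Pr[u\in X_1\cup\dots\cup X_j]=\mu^{j-d}$.
> 2. For $j=1,\dots,d$: DRAIN$(X_j)$.

An element that is not live never becomes live again, so SATURATE saturates $S$. An *iteration* is one execution of lines 2 and 3 of DRAIN.

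**LEMMA 2.** *Let $0<x<1$. Conditioned on any history, with probability at least $1-e^{-\mu x/8}$ an iteration either adds at least $\mu x/2$ elements or leaves at most $x|B|$ elements of $B$ live.*

PROOF. Set $Y_i=1$ if $u_i$ is added, or if at most $x|B|$ elements of $B$ are live just before $u_i$ is examined. Otherwise set $Y_i=0$. Given $u_1,\dots,u_{i-1}$, we have $Y_i=1$ with probability at least $x$. So $\sum Y_i$ stochastically dominates a binomial variable with mean $\mu x$, and by (2) it is at least $\mu x/2$ with the stated probability.

If more than $x|B|$ elements are live at the end, the same was true throughout. In that case $\sum Y_i$ is the number of added elements. □

Let $S_0$ be the solution before SATURATE, and let $S_j$ be the solution after DRAIN$(X_j)$.

**LEMMA 3.** *With probability at least $1-e^{-\mu^2}$, we have $|X_j|\le\mu^{j+3}$ and $|X_j\cap\mathrm{Live}(S_i)|\le\mu^{j-i+3}$ for all $0\le i<j\le d$.*

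PROOF. Since $\mathbb E|X_j|\le\mu^j$, the first bound fails with probability at most $2^{-\mu^3}$ by (2). It implies the second bound for $i=0$.

Now fix $1\le i<j$ and a set $S$ with $|S|\le k$. Call $(S,i,j)$ *bad* if $\mathrm{Live}(S)$ misses $X_1\cup\dots\cup X_i$ but has more than $\mu^{j-i+3}$ elements in $X_j$. If $|\mathrm{Live}(S)|\ge\mu^{d-i+5/2}$, the first condition has probability at most $\exp(-\mu^{5/2})$. Otherwise $\mathbb E|X_j\cap\mathrm{Live}(S)|\le\mu^{j-i+5/2}$, and the second condition has probability at most $2^{-\mu^3}$.

There are at most $(n+1)^kd^2\le e^{3\mu^2}$ triples, so with the stated probability none is bad and the first bound holds. Since $\mathrm{Live}(S_i)$ misses $X_1\cup\dots\cup X_i$, the lemma follows. □

Broadcasting each $S_i$ to all machines would take $\Theta(d^2)$ rounds in total. Lemma 3 lets us do better. The part of $X_j$ that must be tested against $S_i$ fits on about $\mu^{j-i}$ machines, and $S_i$ can reach these in $O(j-i)$ rounds.

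**LEMMA 4.** *With probability $1-O(n^{-2})$, SATURATE runs in $O(d+I)$ rounds on $O(n/\mu)$ machines with memory $O(\mu)$, where $I$ is its number of iterations.*

PROOF. Assume the conclusion of Lemma 3. Let $m_t=\min\{\lceil n/\mu\rceil,\mu^{t+3}\}$. For $0\le i\le j\le d$, reserve a group $G_{i,j}$ of $m_{j-i}$ machines. This uses $\sum_{t=0}^d(d-t+1)m_t$ machines. The terms with $t\ge d-4$ contribute $O(n/\mu)$. The others contribute $O(\mu^{d-2})$, which is $O(n/\mu)$ because $\mu^{d-1}<n$.

*Elements.* For $j\ge1$, the set $X_j$ travels through $G_{0,j},G_{1,j},\dots,G_{j,j}$. For $i<j$, group $G_{i,j}$ drops the elements outside $\mathrm{Live}(S_i)$ and forwards the rest. By Lemma 3, $G_{i,j}$ receives at most $\min\{n,\mu^{j-i+4}\}\le\mu m_{j-i}$ elements. Each element is sent to a uniformly random machine of the receiving group. By (2) and a union bound, no machine receives more than $20\mu$ elements, except with probability $O(n^{-2})$.

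*Draining.* Group $G_{j,j}$ has at most $\mu^3$ machines, arranged in a $\mu$-ary tree of constant depth. It runs DRAIN on $X_j\cap\mathrm{Live}(S_{j-1})$. The root copies $S$ to the group, and the numbers of live elements are summed up the tree. The root draws $\mu$ indices and routes them down, and the indexed elements are returned to it. Thus an iteration, or the final emptiness test, takes $O(1)$ rounds. At the end, all of $G_{j,j}$ holds $S_j$.

*Timing.* First the input machines send each $X_j$ to $G_{0,j}$, and $S_0$ is copied to $G_{0,0}$. This takes $O(d)$ rounds and ends at some time $\theta_0$. For $i\ge1$, let $\theta_i$ be the time at which $G_{i,i}$ finishes.

From time $\theta_i$, the set $S_i$ is copied along $G_{i,i},G_{i,i+1},\dots,G_{i,d}$. Since $m_{t+1}\le\mu m_t$, it reaches $G_{i,j}$ at time $\theta_i+2(j-i)$. That group then prunes at once, and its survivors reach $G_{i+1,j}$ one round later.

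In particular, $G_{i,i}$ receives its elements at time $\theta_{i-1}+3$. At the same time a machine of $G_{i-1,i}$ sends $S_{i-1}$ to the root of $G_{i,i}$, which starts DRAIN. Hence $\theta_i\ge\theta_{i-1}+3$. For $1\le i<j$, the elements of $G_{i,j}$ therefore arrive at time
$$\theta_{i-1}+2(j-i+1)+1\le\theta_i+2(j-i).$$
So they are in place when $S_i$ arrives, and no global signal is needed.

Finally, $\theta_i-\theta_{i-1}=O(1+I_i)$, where $I_i$ is the number of iterations of DRAIN$(X_i)$. Summing over $i$ completes the proof. □

## 4. GREEDY ALGORITHMS

In this section we apply SATURATE once for each scale of gains.

> **GREEDYPIPELINE**
> 1. $S\leftarrow\emptyset$.
> 2. Let $w$ be the largest gain of an element $u\notin S$ with $S+u\in\mathcal I$. If there is none, or if $w\le0$, return $S$.
> 3. For all $S'$, define $\mathrm{Live}(S')=\{u\notin S': S'+u\in\mathcal I,\ f'_{S'}(u)\ge w/(1+\epsilon)\}$.
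> 4. Run SATURATE and go to line 2.

**THEOREM 5.** *Let $\mathcal I$ be hereditary, let $f$ be submodular with spread $\Delta$, let $\epsilon>0$, and let $\max\{k,\ln n\}\le\mu\le n$. Then GREEDYPIPELINE performs an $\epsilon$-greedy run. With high probability it takes $O(R)$ rounds on $O(n/\mu)$ machines with memory $O(\mu)$.*

PROOF. By heredity and submodularity, Live has the properties required in Section 3, and the largest feasible gain never increases. So each added element is a legal $\epsilon$-greedy choice.

Each call to SATURATE adds at least one element and lowers the largest feasible gain below $w/(1+\epsilon)$. Hence there are at most $L$ calls. Line 2 takes $O(d)$ rounds, and $w$ then travels with every copy of $S$. W.h.p. the conclusions of Lemmas 3 and 4 hold in every call.

By (1) we have $\ln n\le y\le\mu^2$. Also $d\le2\ln n/\ln\mu$, so $Ld\le4R$. It remains to show that there are $O(R)$ iterations in total.

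Apply Lemma 2 with $x=y^{-1/4}\ge\mu^{-1/2}$. Call an iteration *growing* if it has the first outcome, *shrinking* if it has the second, and *failed* otherwise. At most $k$ elements are ever added, so the number of growing iterations is at most
$$\frac{2k}{\mu x}=\frac{2L\ln n}{y^{3/4}}\le2R.$$

Each call to DRAIN starts with at most $\mu^4$ live elements, by Lemma 3. It therefore has at most $1+16\ln\mu/\ln y\le18\ln\mu/\ln y$ shrinking iterations. Over at most $Ld$ calls, this gives at most $36R$.

Let $t=\lceil76R\rceil$. If there are $t$ or more iterations, then at least half of the first $t$ fail. Each fails with conditional probability at most $e^{-\sqrt\mu/8}\le\mu^{-4}$. So this event has probability at most $2^t\mu^{-2t}\le\mu^{-t}$. This is at most $1/n$, because $R\ln\mu\ge\frac12\ln n$. □

If $\mu\ge kn^\delta/(L\ln n)$, then $y\ge n^\delta$ and $R\le L/\delta$. For every $\mu\ge k$ we have $y\ge L\ln n$. These are the second and third rows of Table 1. The algorithm does not need to know $\Delta$, and each machine makes $O(\mu)$ oracle calls per round.

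## 5. LOWER BOUNDS

In this section we show that Theorem 5 is optimal. Fix $c\in(0,1)$. Constants may depend on $a$ and $c$.

### 5.1 Cardinality constraint

We prove the following.

**THEOREM 6.** *There is a constant $\gamma'>0$ with the following property. Let $0<\epsilon\le1$, $\Delta\ge4$, and $k\le\mu\le n^{1-c}$, and suppose that $\mu\ge n^c$ or $k\ge L\ln^2n$. Then there is a distribution over monotone submodular functions of spread $\Delta$ on which every $\mu$-algorithm with fewer than $\gamma'R$ rounds finds an $\epsilon$-greedy solution for the constraint $|S|\le k$ with probability $O(1/n)$.*

**The function.** Let $N,h,b$ be positive integers, and let $q=2hb$. Take disjoint *layers* $P_{j,\ell}\subseteq U$ for $1\le j\le N$ and $1\le\ell\le h$. The *quota* $b_\ell$ of layer $P_{j,\ell}$ is $b$ if $\ell<h$ and $(h+1)b$ if $\ell=h$. Define
$$r_j(S)=\sum_{\ell=1}^h\min\{|S\cap P_{j,\ell}|,\,b_\ell\}\in[0,q].$$
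An element is *useful* for $S$ if adding it increases some $r_j$. It then increases exactly one $r_j$, by one.

Let $\phi(z)=\max\{0,2z-1\}^2$, and for $r\in[0,q]^N$ let
$$\Gamma(r)=\sum_{j=1}^N\phi(r_{j-1}/q)\,r_j,\qquad\text{where }r_0=q.$$
Term $j$ vanishes while $r_{j-1}\le q/2$, and it equals $r_j$ once $r_{j-1}=q$. Set
$$\beta=4\epsilon,\qquad\lambda=8\beta/q,\qquad g^*=(1+\beta)Nq,\qquad\psi(z)=(1-e^{-\lambda z})/\lambda,$$
and define
$$g(S)=|S|+\beta\,\Gamma(r(S)),\qquad f(S)=|S|+e^{\lambda g^*}\min\{\psi(g(S)),\psi(g^*)\}.\tag{3}$$

**LEMMA 7.** *The function $f$ is monotone and submodular, $f(\emptyset)=0$, and all gains lie in $[1,2e^{180\epsilon N}]$.*

PROOF. On $[0,1]$ we have $0\le\phi\le1$ and $0\le\phi'\le4$, and $\phi'$ is $8$-Lipschitz. With $r_{N+1}=0$,
$$\partial_j\Gamma=\phi(r_{j-1}/q)+\phi'(r_j/q)\,r_{j+1}/q.$$
This lies in $[0,5]$ and is $(8/q)$-Lipschitz in each coordinate. Hence $1\le g'_S(u)\le1+5\beta$ for all $u\notin S$.

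We claim that for distinct $u,v\notin S$,
$$g'_{S+v}(u)\le g'_S(u)+\lambda.\tag{4}$$
If $u$ is not useful for $S+v$, the left side is $1$. Otherwise $u$ is also useful for $S$, and it raises the same coordinate in both cases. Adding $v$ changes at most one coordinate, by one, so the Lipschitz bound gives (4).

Let $F(S)=\psi(g(S))$. Then
$$F'_S(u)=e^{-\lambda g(S)}\,\psi(g'_S(u)).\tag{5}$$
The function $\psi$ is increasing and concave with $\psi(0)=0$. So for $z\ge1$ we have $\psi(z+\lambda)\le(1+\lambda/z)\psi(z)\le e^\lambda\psi(z)$. By (4), adding $v$ multiplies the second factor of (5) by at most $e^\lambda$. It multiplies the first factor by at most $e^{-\lambda}$. Thus $F$ is monotone and submodular. Truncating at a constant, scaling, and adding $|S|$ preserve both properties.

Finally, $\psi(z)\le z$ and $\lambda g^*=32\epsilon(1+4\epsilon)N\le160\epsilon N$. So every gain of $f$ lies between $1$ and $1+(1+20\epsilon)e^{160\epsilon N}\le2e^{180\epsilon N}$. □

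**LEMMA 8.** *Suppose that $q\ge320$, that $Nq\le k$, and that each layer is at least as large as its quota. Then the first $Nq$ elements of every $\epsilon$-greedy run fill every quota exactly.*

PROOF. We show by induction that each of the first $Nq$ choices is useful. Let $|S|<Nq$ and $\sum_jr_j(S)=|S|$. Take the least $j$ with $r_j(S)<q$. Some element $u$ raises $r_j$. Since $r_{j-1}(S)=q$, it has $g'_S(u)\ge1+\beta$. Any element $v$ that is not useful has $g'_S(v)=1$.

The truncation in (3) has no effect on sets of size at most $Nq$. Put $w=e^{\lambda(g^*-g(S))}\ge1$. By (5), $f'_S(v)=1+w\psi(1)\le2w$. Since $\lambda(1+\beta)\le160/q\le1/2$, we also have
$$f'_S(u)-f'_S(v)\ge w\int_1^{1+\beta}e^{-\lambda z}\,dz\ge w\beta e^{-1/2}>2\epsilon w.$$
So $f'_S(u)>(1+\epsilon)f'_S(v)$, and the run cannot choose $v$. □

**The distribution.** Let $\gamma>0$ be a sufficiently small constant, and let $\gamma'=\gamma^2/4$. If $R<1/\gamma$, then $\gamma'R<1$ and there is nothing to prove. Otherwise set
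$$N=\max\{1,\lfloor\gamma L\rfloor\},\quad h=\max\{1,\lfloor\gamma R/L\rfloor\},\quad b=\Big\lfloor\frac k{2Nh}\Big\rfloor,\quad\rho=\Big(\frac b{2e\mu}\Big)^{1+c/2}.$$

**LEMMA 9.** *These parameters satisfy:*

*(i) $Nh\ge\gamma'R$, $Nq\le k$, $q\ge320$, $N\rho\le1/2$, and $b\ge k/(L\ln n)$;*

*(ii) $(2e\mu\rho/b)^b\le n^{-a-3}$;*

*(iii) $n\rho\ge bn^{c/2}/(2e)$ and $n\rho^h\ge bn^{c/4}$;*

*(iv) $2e^{180\epsilon N}\le\Delta$ if $N\ge2$.*

PROOF. (i) Since $e\le y\le n$, we have $L\le R\le L\ln n$. Together with $R\ge1/\gamma$, this gives
$$\gamma^2R/4\le Nh\le\max\{1,\gamma L,\gamma R/L,\gamma^2R\}\le\gamma R.$$

Next we bound $k/R$. If $k\ge L\ln^2n$, then $k/R\ge\ln n$. If $\mu\ge n^c$, write $z=k/L\in[1,\mu]$, so that $k/R=z\ln(\mu\ln n/z)/\ln n$. This expression is increasing in $z$ on $[1,\mu]$, so $k/R\ge c$. In both cases $k/(2Nh)\ge1$, and hence
$$b\ge\frac k{4\gamma R}\ge\frac c{4\gamma}.\tag{6}$$
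The remaining claims follow from (6), $R\le L\ln n$, and $Nb\le k\le\mu$.

(ii) The left side equals $\exp(-\frac c2b\ln(2e\mu/b))$, and $b\ln(2e\mu/b)$ is increasing for $b\le\mu$. If $\mu\ge n^c$, then (6) gives $b\ln(2e\mu/b)\ge\frac{c^2}{8\gamma}\ln n$. Otherwise $b\ge\ln n/(4\gamma)$, which gives the same bound. So the left side is at most $n^{-c^3/(16\gamma)}$.

(iii) Since $\mu\le n^{1-c}$ and $2e\mu\le n$, we have $n\rho\ge\frac{bn^c}{2e}\,n^{-c/2}$. By (6), $2e\mu/b\le8e\gamma y\le y$, so $\rho\ge y^{-2}$. As $h-1\le\gamma\ln n/\ln y$, we get $\rho^{h-1}\ge n^{-2\gamma}$.

(iv) Here $N\le\gamma L\le3\gamma\ln\Delta/\epsilon$. For $\gamma\le1/1080$ this gives $2e^{180\epsilon N}\le2\sqrt\Delta\le\Delta$. □

Each element independently joins one of the disjoint sets $V_{1,1},\dots,V_{N,1}$, each with probability $\rho$, or joins none of them. For $\ell<h$, each element of $V_{j,\ell}$ independently also joins $V_{j,\ell+1}$ with probability $\rho$. The layers are $P_{j,\ell}=V_{j,\ell}\setminus V_{j,\ell+1}$ for $\ell<h$, and $P_{j,h}=V_{j,h}$.

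If $N\ge2$, we use the function (3), which has spread $\Delta$ by Lemmas 7 and 9. If $N=1$, we instead use the matroid rank function $f=r_1=\Gamma$. It has spread $1$, and the conclusion of Lemma 8 is immediate for it. In both cases, $f(S)$ is a fixed function of $|S|$ and $\Gamma(r(S))$.

We now show that an algorithm uncovers the sets $V_{j,\ell}$ no faster than one per round.

**LEMMA 10.** *With high probability, the output of a $\mu$-algorithm with fewer than $Nh$ rounds contains at most $b$ elements of $V_{N,h}$.*

PROOF. Fix the coins of the algorithm. List the sets $V_{j,\ell}$ in lexicographic order as $W_1,\dots,W_T$, where $T=Nh$. Pad the algorithm to $T-1$ rounds, and regard its output as the only set of round $T$.

Let $W_t=V_{j,\ell}$. Call a set $A$ *$t$-sparse* if $|A\cap V_{j,\ell}|\le b$ and $|A\cap V_{j',1}|\le b$ for all $j'>j$. For a subset $S$ of a $t$-sparse set,
$$r_j(S)=\sum_{i<\ell}\min\{|S\cap P_{j,i}|,b\}+\min\{|S\cap V_{j,\ell}|,b\}\le q/2,\tag{7}$$
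and $r_{j'}(S)\le b\le q/2$ for $j'>j$. So all terms of $\Gamma$ after the $j$th vanish.

Let $f_t$ be obtained from $f$ by deleting these terms and computing $r_j$ by the formula in (7). Then $f_t$ is determined by $W_1,\dots,W_t$, and it agrees with $f$ on subsets of $t$-sparse sets.

Consider the *ideal run*, in which round $t$ is answered by $f_t$. (On answers that no instance produces, extend the algorithm arbitrarily.) Its sets in round $t$ are determined by $W_1,\dots,W_{t-1}$. Conditioned on $W_1,\dots,W_{t-1}$, the elements are still independent. Each belongs to any given one of the sets $V_{j,\ell}$ and $V_{j',1}$ with $j'>j$ with probability at most $\rho/(1-N\rho)\le2\rho$.

By (2) and Lemma 9(ii), a given set of round $t$ fails to be $t$-sparse with probability at most $Nn^{-a-3}$. There are at most $Tn^a$ sets, and $N,T\le n$. So w.h.p., for every $t$, all sets of round $t$ are $t$-sparse. In that case the real run equals the ideal run, by induction on $t$, and the output is $T$-sparse. □

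PROOF OF THEOREM 6. Each layer has expected size at least $n\rho^h\ge bn^{c/4}$ and quota at most $2b\ln n$. By (2), w.h.p. each layer is at least as large as its quota. Lemma 8 then shows that every $\epsilon$-greedy solution has at least $(h+1)b>b$ elements of $V_{N,h}$. Now apply Lemma 10 and $Nh\ge\gamma'R$. □

### 5.2 Hereditary constraints

One might hope to save rounds by asking only for a set whose value is close to that of greedy on the given instance. For general hereditary constraints, even a polynomial loss in value does not help.

**THEOREM 11.** *Let $\frac{\ln\ln n}{\ln n}\le\delta\le\frac c{20}$, $k\ge n^c$, and $\mu=kn^\delta\le n^{1-c}$. Let $4\le\Delta\le n^\delta$ and $n^{-\delta}\le\epsilon\le1$. There is a distribution over hereditary families and monotone submodular functions, with $2n$ elements and spread $3\Delta$, such that:*

*(i) w.h.p. every $\epsilon$-greedy solution has value at least $k$;*

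*(ii) for every $\mu$-algorithm with fewer than $\gamma'L/(6\delta)$ rounds, w.h.p. the output is infeasible or has value at most $8kn^{-\delta}$.*

PROOF. Build the instance of Section 5.1 with $k_0=\lceil kn^{-2\delta}\rceil$ in place of $k$. We have $1+\log_{1+\epsilon}\Delta\le3\ln\Delta/\epsilon\le n^{2\delta}\le k_0$, so $L$ is unchanged. The new value of $y$ is at most $n^{6\delta}$, so the new value of $R$ is at least $L/(6\delta)$. As before, we may assume that it is at least $1/\gamma$.

Add a set $U'$ of $n$ new elements. Put each of them into $Q\subseteq U'$ independently with probability $\rho$. By Lemma 9, $b\ge kn^{-5\delta}$ and $n\rho\ge kn^{c/4}/(2e)$. So w.h.p. $|Q|\ge k$.

The objective is $3f(S\cap U)+|S\cap U'|$. A set $S$ is feasible if $|S|\le k$, $|S\cap U|\le Nq$, and at least one of the following holds:

- $S\cap U'\subseteq Q$;
- $|S\cap U'|\le b$ and $|S\cap V_{N,h}|\le b$.

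This family is hereditary.

During the first $Nq$ steps of an $\epsilon$-greedy run, the largest gain is at least $3>1+\epsilon$. So these steps stay in $U$, and by Lemma 8 they fill every quota. From then on only elements of $Q$ can be added, and the run continues until it has $k$ elements. This proves (i).

For (ii), repeat the proof of Lemma 10. The ideal run now declares $S$ feasible exactly when $|S|\le k$, $|S\cap U|\le Nq$, and $|S\cap U'|\le b$. This run is independent of $Q$. So by Lemma 9(ii), w.h.p. each of its sets also has at most $b$ elements of $Q$. A $t$-sparse set has at most $b$ elements of $V_{N,h}$. Hence the ideal answers are correct, and a feasible output has at most $b$ elements of $U'$. Its value is at most $3\Delta Nq+b\le4\Delta k_0\le8kn^{-\delta}$. □

## 6. DETERMINISTIC ALGORITHMS

In this section we show that the sampling in Theorem 5 cannot be removed. For $\mu\ge n^c$, adding one element at a time takes $O(k)$ rounds, and a deterministic algorithm can do no better. Karp et al. [11] proved a separation of this kind for parallel independence queries. The adversary below is adapted to machines that learn all subsets of a large set at once.

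**THEOREM 12.** *Let $s=\lfloor2a/c\rfloor+1$, $k\le n^{c/(4s+4)}$, and $k\le\mu\le n^{1-c}$. A deterministic $\mu$-algorithm that finds an $\epsilon$-greedy solution for $f(S)=|S|$ under every hereditary constraint needs more than $k/s-1$ rounds.*

PROOF. For this $f$, the $\epsilon$-greedy solutions are the maximal feasible sets. Suppose that the algorithm has $T-1$ rounds, where $Ts\le k$. Regard its output as the only set of round $T$.

Let $\sigma=n^{-c/2}$, and let $\deg_t(Z)$ be the number of sets of round $t$ that contain $Z$. Call $Z$ *$t$-heavy* if $|Z|\le s$ and $\deg_t(Z)>n^a\sigma^{|Z|}$. The empty set is not $t$-heavy. We use two facts.

(a) Every $s$-element subset of a set of round $t$ is $t$-heavy, because $n^a\sigma^s<1$.

(b) If $|Z|<s$ and $Z$ is not $t$-heavy, then $Z+u$ is $t$-heavy for at most $\mu/\sigma\le n^{1-c/2}$ elements $u$. This holds because $\sum_{u\notin Z}\deg_t(Z+u)\le\mu\deg_t(Z)$.

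Let $\mathcal I_t$ consist of the sets from which one can delete at most $(t-1)s$ elements so that no $t$-heavy subset remains. This family is hereditary. The adversary answers round $t$ according to $\{S:|S|\le k\}\cap\mathcal I_1\cap\dots\cap\mathcal I_t$.

By (a), a set declared feasible in round $t$ has fewer than $ts$ elements. It therefore lies in $\mathcal I_{t'}$ for every $t'>t$. So all answers agree with the final family $\mathcal I=\{S:|S|\le k\}\cap\mathcal I_1\cap\dots\cap\mathcal I_T$.

Suppose that the output $S$ is feasible. Then $|S|<Ts\le k$, again by (a). For each $t$, fix a remainder $S_t\subseteq S$ that witnesses $S\in\mathcal I_t$. Apply (b) to each subset of $S_t$ with fewer than $s$ elements. The number of elements $u$ for which some $S_t+u$ contains a $t$-heavy set is then at most $Tk^sn^{1-c/2}\le n^{1-c/4}$. So some $u\notin S$ has $S+u\in\mathcal I$, and $S$ is not maximal. □

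## 7. ADAPTATION TO STREAMING

Kumar et al. [12] also emulate $\epsilon$-greedy in $O(\frac1\epsilon\log\Delta)$ passes while storing $O(k)$ elements. The function (3) shows that this number of passes is optimal. We consider algorithms that store at most $\mu$ elements, including the current one, and that query and output only sets of stored elements. They may remember all answers for free.

**THEOREM 13.** *Let $0<\epsilon\le1$, $\Delta\ge4$, $L\ln^2n\le k\le\mu$, and $\mu L\le n^{1-c}$. A streaming algorithm that finds an $\epsilon$-greedy solution under a cardinality constraint with constant probability needs $\Omega(L)$ passes.*

PROOF. Let $N=\lfloor L/1080\rfloor$, which we may assume is at least $2$. Let $h=1$ and $b=\lfloor k/(2N)\rfloor\ge\ln^2n$. Split $U$ into blocks $U_1,\dots,U_N$ of nearly equal size. Put each element of $U_j$ into the layer $P_j=P_{j,1}$ independently with probability $b/(2e\mu)$.

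The function (3) has spread $\Delta$, as in Lemma 9(iv). W.h.p. each layer has at least $2b$ elements. By Lemma 8, every $\epsilon$-greedy solution then has at least $2b$ elements of $P_N$.

Each pass presents the blocks in the order $U_N,\dots,U_1$. For $t\ge1$, *epoch* $t$ starts when $U_t$ begins in pass $t$. Epoch $0$ is the time before epoch $1$. No element of $U_{t+1}$ arrives during epoch $t$.

In the ideal run, queries in epoch $t$ are answered with all terms of $\Gamma$ after term $t+1$ deleted. The sets stored in epoch $t$ are then independent of $P_j$ for $j\ge t+2$. By (2), each has more than $b$ elements of such a $P_j$ with probability at most $2^{-b}$. By a union bound over all arrivals and all $j$, w.h.p. this never happens.

In that case the sets stored in epoch $t$ also have at most $b$ elements of $P_{t+1}$. Indeed, for $t=0$ they have none, and for $t\ge1$ any such elements were already stored at the end of epoch $t-1$. Since $b=q/2$, the deleted terms vanish, and the real run equals the ideal run. So after fewer than $N$ passes, the algorithm stores at most $b$ elements of $P_N$. □

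## 8. CONCLUSIONS

We determined the number of MapReduce rounds needed to run $\epsilon$-greedy, up to a constant factor, whenever the memory per machine is polynomial and strongly sublinear in the input size. Memory proportional to the solution size is enough, and broadcasts cost nothing asymptotically. The number of scales multiplies the cost of a single scale, and randomness is necessary.

Two questions remain. Our bounds are not known to match when $\mu=n^{o(1)}$ and $k<L\ln^2n$, or when $\mu=n^{1-o(1)}$. Also, our lower bounds concern oracle access, and explicitly given functions such as coverage may admit a faster emulation.
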